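# An Arcsine Law for Learning Linear Threshold Functions with Unknown Attribute Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson [1] showed that linear threshold functions can be learned to error about $1/4+p^2$ with respect to the uniform distribution when an unknown, arbitrarily correlated process flips each attribute with probability at most $p<1/2$. This paper asks how small the error can be made. The answer is governed by

$$e(p)=\frac1\pi\arcsin\frac{p}{1-p}.$$

No learner that uses polynomially many examples can beat $e(p)$, so strong learning is impossible at every positive rate. For functions with no dominant weight, $e(p)$ is attained at every $p$ by an efficient learner that reads one attribute per example. For the class of all linear threshold functions, the optimal error is $(1+o(1))p/\pi$ as $p\to0$, although the noise can make a $\Theta(\sqrt p)$ fraction of the labels wrong. As $p\to1/2$, the optimal advantage over guessing is $\sqrt{1-2p}$, up to a logarithmic factor.

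## 1 Introduction

A linear threshold function labels a point of the Boolean cube according to whether a weighted sum of its coordinates exceeds a threshold. Under attribute noise [2], a random set of coordinates is flipped after the label has been computed. Jackson [1] studied a very permissive form of this model, in which the distribution of the flipped set is unknown and only its marginals are constrained. He showed that if every marginal is at most $p<1/2$, then error arbitrarily close to $1/4+p^2$ is achievable with respect to the uniform distribution.

For small $p$, agnostic learning does better. By Peres's theorem [3], the noise amounts to label noise of rate $O(\sqrt p)$. Hence the algorithm of Kalai *et al.* [4] achieves error $O(\sqrt p)$. The recent algorithm of Diakonikolas *et al.* [5], which improves on [6], achieves $\tilde O(\sqrt p)$ in fully polynomial time. Predicting the noisy labels optimally does not get past $\sqrt p$. If one random input of a majority of $1/p$ bits is flipped, the best predictor of the label disagrees with the target on both middle layers of the cube.

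On the negative side, Goldman and Sloan [7] showed that unknown attribute noise forces error of order $p$ when the instance distribution is also unknown. Bshouty *et al.* [8] proved uniform-distribution lower bounds for classes such as parities. Neither result says whether this noise hides anything about a linear threshold function on uniform instances.

This paper shows that it does, and measures how much. Let $\mathrm{opt}(p)$ be the least error achievable from polynomially many examples. We prove that $\mathrm{opt}(p)\ge e(p)$ for every $p$, and that this bound is exact for regular functions, those with no dominant weight. Our main upper bound needs no regularity and gives

$$\lim_{p\to0}\ \mathrm{opt}(p)/p=1/\pi .$$

For fixed $p$, the learner attaining this constant uses $O(n)$ examples, but it is not computationally efficient. Error $3p$ is achievable in polynomial time for each fixed $p$. Near $p=1/2$, we raise the advantage from order $1-2p$ in [1] to nearly $\sqrt{1-2p}$, which the lower bound shows is the right order.

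The lower bound makes many different weight vectors produce almost the same examples. For the upper bound, we compare two explanations of the same examples and show that only flips of small total weight can conceal a difference between them. Such flips act like a rotation of the small weights.

Several tools are borrowed. The relation between weights and first-order coefficients, and the separation of large from small weights, follow [9, 10]. Our rounding rule was suggested by the Diaconis–Graham comparison of inversions with displacements [11]; see [12] for related stability results. We also use Finner's inequality [13], in the manner of read-$k$ tail bounds [14], and Maurey's empirical method [15].

## 2 Preliminaries

### 2.1 Fourier Transform

Throughout, $x$ is uniform on $\{-1,1\}^n$, $\chi_S(x)=\prod_{i\in S}x_i$, and $\hat\phi(S)=E[\phi\chi_S]$. For $a\subseteq[n]$, the point $x^a$ is $x$ with the coordinates in $a$ negated. Put $L_i\phi(x)=(\phi(x)-\phi(x^{\{i\}}))/2$ and $D_i\phi=x_iL_i\phi$. The letter $C$ denotes a constant that may change from line to line, and $C_\rho$ may depend on $\rho$.

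For $A\subseteq[n]$ let $\phi_A=E[\phi\mid x_A]$. For $0<\rho<1$ define the seminorm $[\phi]_\rho=E_A\|\phi_A\|_1$, where $A$ has *density* $\rho$, meaning that it contains each index independently with probability $\rho$. Then

$$[\phi]_\rho\le\|\phi\|_1,\qquad [\phi]_\rho^2\le E_A\|\phi_A\|_2^2=\sum_S\rho^{|S|}\hat\phi(S)^2. \tag{1}$$

In particular,

$$\text{if } |\hat\phi_1(S)|\le\lambda|S|\,|\hat\phi_2(S)|\text{ for all }S,\text{ then }[\phi_1]_\rho\le C_\rho\lambda\|\phi_2\|_2. \tag{2}$$

### 2.2 Linear Threshold Functions

The class $\mathcal L$ consists of the functions $f=\mathrm{sign}(W)$, where $W=w_0+\sum_iw_ix_i$ does not vanish on the cube. We call $f$ *$\kappa$-regular* if it has such a representation with $\sum_{i\ge1}w_i^2=1$ and $\max_{i\ge1}|w_i|\le\kappa$.

Every $f\in\mathcal L$ satisfies $\sum_{|S|\le1}\hat f(S)^2\ge1/2$ (Gotsman and Linial [16]) and $\sum_S(1-\rho^{|S|})\hat f(S)^2\le C\sqrt{1-\rho}$ (Peres [3]).

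For $s>0$ put $Q(s)=\Pr[|W|\le s]$ and $N(s)=\sum_{i\ge1}\min(1,w_i^2/s^2)$. We need a conditional form of the Kolmogorov–Rogozin inequality.

**Lemma 1.** *Let $d_i=\min(1,|w_i|/s)$, and let $\psi$ be $W/(3s)$ clipped to $[-1,1]$. For every $U\subseteq[n]$,*

$$\Pr[\,|W|\le s\mid x_U]\le3\Big(\mathrm{Var}(\psi\mid x_U)\Big/\sum_{i\notin U}d_i^2\Big)^{1/2}.$$

*In particular, $Q(s)\le3/\sqrt{N(s)}$.*

*Proof.* We may assume that $w_i\ge0$ for $i\ge1$. Then $D_i\psi\ge0$ everywhere, and $D_i\psi\ge d_i/3$ wherever $|W|\le s$. Given $x_U$, the sum $\sum_{i\notin U}d_iE[D_i\psi\mid x_U]$ is the covariance of $\psi$ and $\sum_{i\notin U}d_ix_i$. Apply Cauchy–Schwarz. □

### 2.3 Learning Model

A *noise distribution of rate $p$* is a distribution $\mathcal N$ on subsets of $[n]$ with $\Pr_{a\sim\mathcal N}[i\in a]\le p$ for every $i$. The learner knows $p$ but not $\mathcal N$. It receives examples $(x^a,f(x))$, with $a\sim\mathcal N$ independent of $x$.

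The observed instance is uniform, and the conditional mean of its label is $\mathcal Nf(x)=E_af(x^a)$. As noted in [8], $\widehat{\mathcal Nf}(S)=\hat f(S)E_a(-1)^{|a\cap S|}$. Therefore

$$|\widehat{\mathcal Nf}(S)-\hat f(S)|\le2p|S|\,|\hat f(S)|. \tag{3}$$

Hypotheses may be randomized, and the error of $h$ is $\Pr[h(x)\ne f(x)]$. Formally, $\mathrm{opt}(p)$ is the infimum of the worst-case expected error over learners with polynomial sample size. Our upper bounds hold with probability $1-\delta$, at a cost of a factor $O(\log(1/\delta))$ that we suppress. A *$k$-RFA* learner [17] reads the label and only $k$ attributes of each example.

**Lemma 2.** *Let $\mu$ have rate $p$. For each set $a$, let $X_a\in[-1,1]$ depend only on the coordinates in $a$, and put $v=\sum_a\mu(a)EX_a^2$. Then $\|\sum_a\mu(a)(X_a-EX_a)\|_4\le C(\sqrt{pv}+p)$.*

*Proof.* Finner's inequality [13] states that $E\prod_aY_a^{c_a}\le\prod_a(EY_a)^{c_a}$ whenever $Y_a\ge0$ depends only on the coordinates in $a$, $c_a\ge0$, and $\sum_{a\ni i}c_a\le1$ for all $i$. Take $c_a=\mu(a)/p$ and $Y_a=e^{\lambda(X_a-EX_a)}$. The centered sum $\Sigma$ then satisfies $Ee^{\lambda\Sigma/p}\le e^{C\lambda^2v/p}$ for $|\lambda|\le1$. Choose $\lambda=\pm(1+v/p)^{-1/2}$. □

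## 3 The Lower Bound

**Theorem 1.** *Fix $0<p<1/2$, $\gamma>0$, and a positive integer $q$. For infinitely many $n$, every learner that uses at most $n^q$ examples has expected error at least $e(p)-\gamma$ for some $O(n^{-1/2})$-regular $f\in\mathcal L$ and some noise distribution of rate $p$.*

*Proof.* Choose coprime odd positive integers $\alpha>\beta$ with $\beta/\alpha>1-2p$ such that $\theta=\arcsin\frac{\alpha-\beta}{\alpha+\beta}$ satisfies $\theta/\pi>e(p)-\gamma/2$. Divide $n=Km$ attributes into $K$ blocks of size $m$. Here $K$ is a large odd constant, and $m\to\infty$ through odd values.

Let $\mathcal W$ be the set of $w\in\{\alpha,\beta\}^K$ with exactly $\lfloor K\beta/(\alpha+\beta)\rfloor$ entries equal to $\alpha$. Put $f_w=\mathrm{sign}(\sum_jw_jX_j)$, where $X_j$ is the sum of block $j$. We will construct noise distributions $\mathcal N_w$ of rate $p$ such that

$$\|\mathcal N_wf_w-\mathcal N_{w'}f_{w'}\|_2=O(m^{-q-1})\qquad\text{for all }w,w'\in\mathcal W. \tag{4}$$

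*The coefficients of $f_w$.* Suppose $S$ has $s_j$ elements in block $j$. Write $d=|S|$ and $w^s=\prod_jw_j^{s_j}$. If $d$ is even, then $\hat f_w(S)=0$. Every odd integer $z$ satisfies $\mathrm{sign}(z)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin zt}{\sin t}\,dt$. So for odd $d$,

$$\hat f_w(S)=\frac{(-1)^{(d-1)/2}}\pi\int_{-\pi/2}^{\pi/2}\frac{\prod_j\sin^{s_j}(w_jt)\cos^{m-s_j}(w_jt)}{\sin t}\,dt .$$

Assume $d\le\log^2m$. Let $G(t)=t^{d-1}e^{-m\|w\|^2t^2/2}$. This function is nonnegative, it is the same for all $w\in\mathcal W$, and $\int_{\mathbb R}G\ge e^{-O(\log^3m)}$.

Coprimality gives $|\cos\alpha t\cos\beta t|\le e^{-\Omega(t^2)}$ on $[-\pi/2,\pi/2]$. Thus the range $|t|>m^{-2/5}$ contributes only $e^{-\Omega(m^{1/5})}$. On the remaining range, the integrand is $w^sG(t)$ times

$$\frac t{\sin t}\prod_j\Big(\frac{\tan w_jt}{w_jt}\Big)^{s_j}\big(e^{w_j^2t^2/2}\cos w_jt\big)^m .$$

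Taking logarithms shows that this factor is a fixed analytic function of $t^2,s_1t^2,\dots,s_Kt^2,mt^4$, equal to 1 at the origin. All these arguments are $O(m^{-3/5})$. Hence a Taylor polynomial of bounded degree approximates the factor to within $O(m^{-q-1})$.

Each nonconstant term of that polynomial is a monomial in $s$ times $m^jt^{2l}$ with $l\ge j+1$. Extending its integral to $\mathbb R$ costs $e^{-\Omega(m^{1/5})}$, and

$$\int t^{2l}G=\frac{d(d+2)\cdots(d+2l-2)}{(m\|w\|^2)^l}\int G .$$

It follows that

$$\hat f_w(S)=c_d\,w^s\big(1+R_w(s)+O(m^{-q-1})\big),$$

where $c_d$ does not depend on $w$, and $R_w$ is a polynomial of bounded degree with coefficients $O(1/m)$. In this range of $d$ we have $|R_w(s)|\le m^{-1/2}$. So $\tilde R_w=\sum_{j=0}^{2q+1}(-R_w)^j$ satisfies $(1+R_w)\tilde R_w=1+O(m^{-q-1})$.

*The noise.* Fix $\epsilon>0$ with $(1-\epsilon)(1-2\epsilon)\beta/\alpha>1-2p$ and $\epsilon<1/2$. Let $\omega$ be a smooth probability density with compact support in $(1-2\epsilon,1-\epsilon)^K$. Define the commuting operators $\mathcal D_j\omega=-\partial(\xi_j\omega)/\partial\xi_j$, and put $\omega_w=\tilde R_w(\mathcal D_1,\dots,\mathcal D_K)\omega$. Then $\int|\omega_w-\omega|=O(1/m)$, and integration by parts gives $\int\xi^s\omega_w=\tilde R_w(s)\int\xi^s\omega$.

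For large $m$, the density $(1-\epsilon)|\omega_w|$ has mass at most 1. Draw $\xi$ from it and set

$$r_j=\mathrm{sign}(\omega_w(\xi))\,\xi_j\beta/w_j .$$

With the remaining probability, set $r=0$. Then flip each attribute of block $j$ independently with probability $(1-r_j)/2$. This defines $\mathcal N_w$. For odd $d$, it multiplies $\hat f_w(S)$ by

$$Er^s=(1-\epsilon)\beta^dw^{-s}\tilde R_w(s)\int\xi^s\omega .$$

The case $d=1$ shows that the rate is at most $p$ for large $m$. For $d\le\log^2m$, the noisy coefficient is independent of $w$ up to a factor $1+O(m^{-q-1})$. For larger $d$, the multiplier has magnitude at most $(1-\epsilon)^{\log^2m}$. Parseval's identity now gives (4).

*The error.* By (4), the samples of size $n^q$ for different $w$ are within $o(1)$ in total variation. So for uniform $w\in\mathcal W$, the expected error is at least $\frac12-\frac12E_x|E_wf_w(x)|-o(1)$. By the central limit theorem, we may replace $(X_j/\sqrt m)_j$ by a standard Gaussian vector $Z$.

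Write $w/\|w\|=u\cos\theta_K+v_w\sin\theta_K$, where $u=K^{-1/2}(1,\dots,1)$ and $v_w$ is a unit vector orthogonal to $u$. As $K\to\infty$, $\cos\theta_K\to2\sqrt{\alpha\beta}/(\alpha+\beta)=\cos\theta$. By permutation symmetry, $E(v_w\cdot v_{w'})^2=1/(K-1)$ for independent $w,w'$.

Condition on $u\cdot Z$. The Hermite expansion bounds the covariance of $f_w$ and $f_{w'}$ by $|v_w\cdot v_{w'}|$. Hence $E_wf_w$ has conditional variance at most $(K-1)^{-1/2}$. Its conditional mean has the sign of $u\cdot Z$, so the expected magnitude of that mean is $E[f_w\,\mathrm{sign}(u\cdot Z)]=1-2\theta_K/\pi$.

The expected error is therefore at least $\theta_K/\pi-(K-1)^{-1/4}-o(1)$. This exceeds $e(p)-\gamma$ for large $K$ and $m$. □

## 4 Learning from First-Order Coefficients

The noise multiplies each first-order coefficient by a number in $[1-2p,1]$. If a vector $c$ arises from a vector $u$ in this way, then $\|u-c/(1-p)\|\le\frac p{1-p}\|u\|$. So the angle between them is at most $\pi e(p)$. This is the Kantorovich inequality, and it shows that Theorem 1 is exact for regular functions.

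**Theorem 2.** *For all $p<1/2$ and $\tau>0$ there is a $\kappa>0$ such that the $\kappa$-regular functions are 1-RFA learnable in polynomial time to error $e(p)+\tau$, despite unknown noise of rate $p$.*

*Proof.* Write $f=\mathrm{sign}(w\cdot x-t)$ with $\|w\|=1$. Let $o(1)$ refer to $\kappa\to0$, and let $\Phi$ be the normal distribution function. The learner estimates $Ef$ by $\tilde c_0$, and the vector of noisy first-order coefficients by $\tilde c$, each to Euclidean accuracy $\kappa$.

If $|\tilde c_0|\ge1-\tau$, a constant hypothesis suffices. Otherwise $t$ is bounded in terms of $\tau$, and the solution of $1-2\Phi(\tilde t)=\tilde c_0$ is $t+o(1)$. The learner outputs $\mathrm{sign}(\tilde c\cdot x/\|\tilde c\|-\tilde t)$.

Let $u_i=\hat f(\{i\})$. Lemma 1 gives $|u_i|\le Q(2\kappa)\le6\kappa$. For every unit vector $v$ with entries $o(1)$, the two-dimensional central limit theorem gives $u\cdot v=2\Phi'(t)\,w\cdot v+o(1)$. Taking $v=w$ and then $v=u/\|u\|$ shows that $\|u-2\Phi'(t)w\|=o(1)$.

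Thus $\tilde c/\|\tilde c\|$ has entries $o(1)$ and makes an angle $\theta\le\pi e(p)+o(1)$ with $w$. By the central limit theorem and Sheppard's formula, the error is

$$\frac1\pi\int_0^\theta e^{-t^2/(1+\cos s)}\,ds+o(1)\le\frac\theta\pi+o(1).\qquad\square$$

Put $\lambda=1-2p$. Theorem 1 limits the advantage of any learner to $\frac12-e(p)=\frac2\pi\arctan\sqrt\lambda$. This is nearly attainable without regularity.

**Theorem 3.** *$\mathcal L$ is 1-RFA learnable in time $\mathrm{poly}(n,1/\lambda)$ to error $\frac12-\frac16\sqrt{\lambda/\ln(16/\lambda)}$, despite unknown noise of rate $p$.*

*Proof.* Let $u$ and $c$ list the true and noisy coefficients of degree at most 1. Then $\|u\|\ge1/\sqrt2$ and $\|c\|\ge\lambda/\sqrt2$, and the cosine of their angle is at least $\sqrt\lambda$. So a polynomial sample yields an affine function $\ell$ with $\|\ell\|_2=1$ and $E[f\ell]\ge0.7\sqrt\lambda$.

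Let $B^2=\ln(16/\lambda)$, and let $h(x)$ have mean $\ell(x)/B$ clipped to $[-1,1]$. Hoeffding's bound gives $E(|\ell|-B)_+\le2e^{-B^2/2}/B\le0.31\sqrt\lambda$. Hence $E[fh]\ge\sqrt\lambda/(3B)$. □

## 5 Error Linear in the Noise Rate

For general targets we use the following *rank rule*, which turns a real function $P$ into a hypothesis. Choose $A$ of density $\rho$, and let $B$ be its complement. Rank the $M=2^{|B|}$ values of $x_B$ in decreasing order of $P_B$, breaking ties lexicographically. On input $x$, put $z=(\mathrm{rank}(x_B)-\xi)/M$, with $\xi$ uniform in $(0,1)$. Predict $+1$ exactly when $z\le(1+P_A(x))/2$.

**Lemma 3.** *For every $g\in\mathcal L$, the rank rule disagrees with $g$ with probability at most $\frac12[P-g]_\rho+[P-g]_{1-\rho}$.*

*Proof.* Fix $A$, and let $r=(1+g_A)/2$. The variable $z$ is uniform and independent of $x_A$. So replacing the threshold $(1+P_A)/2$ by $r$ changes the prediction with probability at most $\frac12\|P_A-g_A\|_1$. Since $Mr$ is an integer, the modified rule predicts $+1$ exactly when $\mathrm{rank}(x_B)\le Mr$.

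Let $\mathrm{rank}^*$ order the values of $x_B$ by decreasing contribution to the linear form of $g$. Then $g=+1$ exactly when $\mathrm{rank}^*(x_B)\le Mr$. Put $s_j=\Pr[Mr\ge j]$. The events $\{Mr\ge j\}$ are nested, so the modified rule has error $E|s_{\mathrm{rank}}-s_{\mathrm{rank}^*}|$.

Now $s_{\mathrm{rank}^*}=(1+g_B)/2$ is at $L_1$ distance $\frac12\|P_B-g_B\|_1$ from $(1+P_B)/2$. The function $s_{\mathrm{rank}}$ is its rearrangement in the order of $P_B$. It is no farther away, because sorting two sequences the same way cannot increase their $L_1$ distance. So the modified rule has error at most $\|P_B-g_B\|_1$. Average over $A$. □

**Theorem 4.** *For $0<\tau<1/2$, $\mathcal L$ is $O(\log(1/\tau))$-RFA learnable in time $n^{O(\log(1/\tau))}$ to error $2.71p+\tau$, despite unknown noise of rate $p$.*

*Proof.* The quantity $d^22^{-d}$ is at most $1/2$ for $d\in\{0,1\}$, and at most $9/8$ for all integers $d\ge0$. So (1), (3), and the Gotsman–Linial bound give $[\mathcal Nf-f]_{1/2}^2\le13p^2/4$.

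Estimating the noisy coefficients of degree $O(\log(1/\tau))$ gives a polynomial $P$ with $[P-\mathcal Nf]_{1/2}\le\tau/3$. By Lemma 3 with $\rho=1/2$, its rank rule has error at most $2.71p+\tau/2$.

The functions $P_A$ and $P_B$ are obtained by deleting terms of $P$. Sampling estimates $z$ to within $\tau/8$, except with probability $\tau/8$. This changes the prediction with probability less than $\tau/2$. □

## 6 The Optimal Constant

Let $f,g\in\mathcal L$, and let $\mathcal N,\mathcal N'$ have rate $p\le1/16$. We call $(f,\mathcal N)$ and $(g,\mathcal N')$ *confusable* if $\|\mathcal Nf-\mathcal N'g\|_2\le p^2$. We will show that all the functions confusable with a given pair lie within $(1+o(1))p/\pi$ of a single hypothesis.

### 6.1 Properties of Confusable Pairs

Fix two confusable pairs, and write $f=\mathrm{sign}(W)$. After negating attributes, we may assume $w_i\ge0$ for $i\ge1$. We also append $\lceil1/p\rceil$ attributes that are never flipped, with positive weights too small to affect $f$. The continuous nonincreasing function $N(s)$ then takes every value in $(0,1/p]$. Put

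$$Z_a=\sum_{i\in a}w_ix_i,\qquad\sigma(a)=\|Z_a\|_2,\qquad\partial_a(x)=f(x)-f(x^a),\qquad\Delta_H=\|f-f_H\|_2 .$$

Since $W(x^a)=W(x)-2Z_a$, the function $\partial_a$ vanishes unless $|W|<2|Z_a|$. For $\mu\in\{\mathcal N,\mathcal N'\}$, the rate bound gives

$$\sum_a\mu(a)\min(1,\sigma(a)^2/s^2)\le pN(s). \tag{5}$$

Hence $v(s)=\sum_a(\mathcal N(a)+\mathcal N'(a))\Pr[2|Z_a|>s]$ is at most $8pN(s)$.

By the proof of Theorem 4, the rank rule for $\mathcal Nf$ is within $O(p)$ of both $f$ and $g$. So $\|f-g\|_1\le Cp$ and $\|f-g\|_2\le C\sqrt p$. Define

$$\Lambda=\mathcal N'f-\mathcal Nf=\sum_a(\mathcal N(a)-\mathcal N'(a))\,\partial_a .$$

Confusability, together with (2) and (3) applied to $f-g$, gives

$$\|\Lambda-\mathcal N'(f-g)\|_2\le p^2,\qquad[\Lambda-(f-g)]_\rho\le C_\rho p^{3/2}. \tag{6}$$

Split $\partial_a=\partial_a^{>s}+\partial_a^{\le s}$ according to whether $2|Z_a|>s$. Let $\Lambda^{>s}$ be the part of $\Lambda$ formed from the $\partial_a^{>s}$. The next three lemmas show that $\Lambda^{>s}$ is small for a suitable $s$. We begin away from the boundary of $f$.

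**Lemma 4.** *If $N(s)\ge1$, then $E[|\Lambda|\,1_{|W|>s}]\le C\big(p^{3/2}N(s)+p^2N(s)^2\big)$.*

*Proof.* Let $R(x)=(\mathcal N+\mathcal N')\{a:4|Z_a(x)|\ge s\}$. By (5) and Lemma 2, $\|R\|_2\le CpN(s)$. Define $Z'_a$ from the weights of $g$, and let $Y=\sum_a\mathcal N'(a)\,\mathrm{sign}(Z'_a)$, with $\mathrm{sign}(0)=0$. By Lemma 2, $\|Y\|_4\le C\sqrt p$.

Suppose that $f(x)\ne g(x)$ and $|W(x)|>s/2$. Then $f(x)\,\mathcal Nf(x)\ge1-2R(x)$. Also $g(x^a)$ can equal $f(x)$ only when $f(x)Z'_a(x)<0$, so $f(x)\,\mathcal N'g(x)\le|Y(x)|$. Thus one of $2R$, $|Y|$, and $|\mathcal Nf-\mathcal N'g|$ is at least $1/3$ at $x$. This has probability at most $Cp^2N(s)^2$.

The operator $\mathcal N'$ is self-adjoint, and $\mathcal N'1_{|W|>s}\le1_{|W|>s/2}+R$. Therefore

$$E\big[|\mathcal N'(f-g)|\,1_{|W|>s}\big]\le Cp^2N(s)^2+\|f-g\|_2\|R\|_2 .$$

The lemma follows from (6). □

Near the boundary we must control a fluctuation on a rare event. A tail bound would lose a logarithmic factor, so we decouple by sampling.

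**Lemma 5.** *Let $\mu\in\{\mathcal N,\mathcal N'\}$ and $J_s(x)=\mu\{a:2Z_a(x)>s\}$. Suppose that $N=N(s'')\ge16$, $N(s')=16N$, and $|H|\le N/4$. Put $\Gamma(x)=\sup_{s\ge s'}|J_s(x)-EJ_s|$. For either sign,*

$$E[\Gamma(\pm x)\,1_{|W|\le s''}]\le C\big(\Delta_H\sqrt{p\,v(s')/N}+pN^{-1/4}\big).$$

*Proof.* The two signs are treated identically. Write $v=v(s')$. Define the *cost* of $a$ to be $\sum_{i\in a}\min(1,w_i^2/s''^2)$. Its mean under $\mu$ is at most $pN$.

Sets of cost above $N^{3/4}$ have mass at most $pN^{1/4}$. Replacing them by $\emptyset$ changes the left side by at most $pN^{1/4}Q(s'')\le3pN^{-1/4}$. So we may assume there are none.

We first show that $\|\Gamma\|_2\le C(\sqrt{pv}+p)$. If $EJ_{s'}\le p$, this is immediate from Lemma 2. Otherwise, interpolate linearly between the finitely many functions $J_s$, and index the resulting monotone family by its mean. By Lemma 2, an increment of mean $u\ge p$ deviates from its mean by at most $C\sqrt{pu}$ in $L_4$.

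Subdivide $[0,EJ_{s'}]$ dyadically until the mesh lies in $[p,2p)$. The largest deviation at level $j$ has $L_4$ norm at most $C2^{j/4}\sqrt{pv2^{-j}}$, and these bounds sum to $O(\sqrt{pv})$. Between grid points, monotonicity costs at most $2p$. This proves the bound on $\|\Gamma\|_2$.

Now draw $\ell=\lceil1/(8p)\rceil$ independent sets from $\mu$, and define $\tilde J_s$ from their empirical distribution. For an independent uniform point $x'$, put

$$\tilde\Gamma(x)=\sup_{s\ge s'}|\tilde J_s(x)-\tilde J_s(x')| .$$

By Jensen's inequality, $\Gamma(x)$ is at most the mean of $\tilde\Gamma(x)$ over the sets and $x'$. For fixed $x$, symmetrization and Doob's inequality give $E\sup_{s\ge s'}|\tilde J_s(x)-J_s(x)|^2\le16J_{s'}(x)/\ell$. Together with the bound on $\Gamma$, this yields $\|\tilde\Gamma\|_2\le C(\sqrt{pv}+p)$, where the norm is over all the randomness.

Let $U$ be the union of $H$ and the sampled sets. Then $\tilde\Gamma$ depends on $x$ only through $x_U$. The total cost of the sampled sets has mean at most $N/4$. By the Chernoff bound, it exceeds $N/2$ with probability at most $\exp(-N^{1/4}/12)$. By Cauchy–Schwarz, that event contributes $O(pN^{-1/4})$.

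Otherwise the complement of $U$ has cost at least $N/4$. Lemma 1 at scale $s''$ and Cauchy–Schwarz then bound the contribution by $6N^{-1/2}\|\tilde\Gamma\|_2\|\psi-\psi_H\|_2$. Finally, $\|\psi-f\|_2^2\le Q(3s'')\le9/\sqrt N$, so $\|\psi-\psi_H\|_2\le\Delta_H+3N^{-1/4}$. Since $v\le CpN$, the lemma follows. □

**Lemma 6.** *Let $M$ be a power of 2 with $16\le M\le p^{-1/50}$, and let $|H|\le M/4$. There are $s'\le s$ with $M\le N(s)\le N(s')\le M^{17}$ such that*

$$\|\Lambda^{>s}\|_1\le C\big(\Delta_H\sqrt{p\,v(s')/N(s')}+pM^{-1/4}\big).$$

*Proof.* Let $L=4\log_2M$, and choose $s_l$ with $N(s_l)=16^lM$ for $0\le l\le L$. By Lemma 4, $E[|\Lambda|1_{|W|>s_L}]\le Cp/M$. Note that $\Lambda^{>s}=\Lambda$ wherever $|W|\ge s$.

Suppose first that $Q(s_{l+1})>Q(s_l)/2$ for every $l<L$. Then Lemma 1 gives $Q(s_0)\le2^LQ(s_L)\le3M^{-4}$. Take $s=s'=s_0$. With $R$ as in Lemma 4 we have $|\Lambda^{>s}|\le2R$. So the region $|W|\le s$ contributes at most $2\|R\|_2\sqrt{Q(s_0)}\le Cp/M$, and we are done.

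Otherwise there are $s''=s_l$ and $s'=s_{l+1}$ such that the shell $s'<|W|\le s''$ has probability at least $Q(s'')/2$. If $Q(s'')=0$, take $s=s''$. So assume the shell is nonempty.

Let $J^*_s$ be the difference of the functions $J_s$ for $\mathcal N$ and $\mathcal N'$. Let $\Gamma^*$ be the sum of the four functions $\Gamma(\pm x)$ in Lemma 5. Since $f(x^a)\neq f(x)$ exactly when $2f(x)Z_a(x)>|W(x)|$, we have

$$|\Lambda^{>s}(x)|=2\,\big|J^*_{\max(s,|W(x)|)}(f(x)x)\big| .$$

Among the values of $|W|$ on the shell, let $s$ minimize $|EJ_s^*|$. The identity shows that $2|EJ^*_s|\le|\Lambda|+2\Gamma^*$ throughout the shell. It also shows that $|\Lambda^{>s}|\le2|EJ_s^*|+2\Gamma^*$ where $|W|\le s$. Integrating both inequalities gives

$$\|\Lambda^{>s}\|_1\le3E[|\Lambda|1_{|W|>s'}]+6E[\Gamma^*1_{|W|\le s''}].$$

Apply Lemma 5. □

The last lemma controls the terms $\partial_a^{\le s}$.

**Lemma 7.** *Let $\mu$ be the restriction of $\mathcal N$ or $\mathcal N'$ to any family of sets. Put $t(a)=E_A\|(\partial_a)_{A\cup a}\|_2^2$, where $A$ has density $\sqrt\rho$. For every $s$,*

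$$\Big[\sum_a\mu(a)\partial_a^{\le s}\Big]_\rho^2\le C_\rho\,p\sum_a\mu(a)t(a).$$

*If every set in the family avoids $H$, the right side is at most $C_\rho p^2\Delta_H^2$.*

*Proof.* The function $\partial_a^{\le s}$ changes sign under $x\mapsto x^a$, so its coefficient at $S$ vanishes unless $S$ meets $a$. By Cauchy–Schwarz, the squared coefficient of the sum at $S$ is at most $p|S|\sum_a\mu(a)\widehat{\partial_a^{\le s}}(S)^2$. Now use (1) and $|S|\rho^{|S|}\le C_\rho\rho^{|S|/2}$. The truncation depends only on the coordinates in $a$, so $\|(\partial_a^{\le s})_A\|_2\le\|(\partial_a)_{A\cup a}\|_2$. This proves the first claim.

For the second, note that $t(a)\le4\sum_{S\cap a\ne\emptyset}\rho^{|S\setminus a|/2}\hat f(S)^2$, and only sets $S\not\subseteq H$ occur. Fix such an $S$. The sets $a$ containing at least half of $S$ have mass at most $2p$. The others contribute at most $p|S|\rho^{|S|/4}\le C_\rho p$ to its weight. Finally, $\sum_{S\not\subseteq H}\hat f(S)^2=\Delta_H^2$. □

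### 6.2 Learning $\mathcal L$

**Theorem 5.** *$\mathcal L$ is learnable from $O(n/p^8)$ examples to error $(1+o(1))p/\pi$, despite unknown noise of rate $p$. Here $o(1)\to0$ as $p\to0$, uniformly in $n$. Consequently $\mathrm{opt}(p)/p\to1/\pi$.*

*Proof.* By the Vapnik–Chervonenkis bound, the sample estimates the correlation of the label with every member of $\mathcal L$ to within $p^4/4$. The learner finds a pair $(f,\mathcal N)$ consistent with all these estimates. Let $(g,\mathcal N')$ be the true pair. Then $\mathcal Nf-\mathcal N'g$ has correlation at most $p^4/2$ in magnitude with every member of $\mathcal L$. Both $\mathcal Nf$ and $\mathcal N'g$ are averages of members of $\mathcal L$, so the two pairs are confusable.

The learner outputs a randomized hypothesis that minimizes the largest error over all functions confusable with $(f,\mathcal N)$. Suppose that, for some $\gamma>0$, this minimum exceeds $(1/\pi+\gamma)p$ along a sequence of pairs with $p\to0$. All asymptotic notation below refers to this sequence, and we pass to subsequences freely. Write $\phi\approx\phi'$ if $[\phi-\phi']_\rho=o(p)$ for each fixed $\rho\in(0,1)$.

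We will construct $P$ from $(f,\mathcal N)$ alone with the following property. For every choice of confusable pairs $(g,\mathcal N')$, along a subsequence and for every fixed $\rho\in[3/4,1)$,

$$[P-g]_\rho\le(2/\pi+o(1))p,\qquad[P-g]_{1-\rho}\le(2\sqrt{1-\rho}+o(1))p. \tag{7}$$

To see that this suffices, fix $\rho$ with $2\sqrt{1-\rho}<\gamma$, and choose the $g$ that is worst for the rank rule of $P$. Lemma 3 and (7) give a contradiction.

Sort the weights so that $w_1\ge w_2\ge\cdots$. We may assume that $\Delta_{[k]}^2$ converges for each fixed $k$. These limits decrease, as $k\to\infty$, to some $V\ge0$.

**Case 1: $V=0$.** Take $P=f$. Apply Lemma 6 with $M\to\infty$ and $H=[k]$, where $k=\lfloor M^{1/4}\rfloor$. Since $\Delta_H\to0$ and $v(s')\le8pN(s')$, we get $\|\Lambda^{>s}\|_1=o(p)$.

It remains to handle the terms $\partial_a^{\le s}$. The sets meeting $H$ have total mass at most $2kp$. They contribute at most $4kp\,Q(s)=O(kp/\sqrt M)=o(p)$ in $L_1$. The sets avoiding $H$ contribute a function $\approx0$, by Lemma 7. So (6) gives $f\approx g$, and (7) holds.

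**Case 2: $V>0$.** Constants may now depend on $V$.

*Normalization.* Let $k\to\infty$ so slowly that $\Delta_{[k]}^2\ge V/2$. Scale $W$ so that $G=\sum_{i>k}w_ix_i$ has variance 1. Since $G$ is symmetric, $\Delta_{[k]}^2\le2\Pr[|G|>|W-G|]$. So that event has probability at least $V/4$, and on it $|W|\le2|G|$.

By Chebyshev's inequality, $Q(C)\ge V/8$ for some $C$. Lemma 1 then gives $N(1)\le C$. In particular $\kappa=w_k\to0$, and

$$1/u^2\le N(u)\le C/u^2,\qquad Q(u)\le3u\qquad\text{for }\kappa\le u\le1. \tag{8}$$

Also $G$ is asymptotically normal, so

$$\sum_{i>k}w_i\hat f(\{i\})=E[fG]=E\big[|G|\,1_{|G|>|W-G|}\big]=\Omega(1). \tag{9}$$

*Definition of $P$.* Consider any sequence of measures on $[0,1]$ with bounded mass. Along a subsequence there is a *cutoff* $\theta\to0$ such that $(\theta,\theta^*]$ has mass $o(1)$ for every sequence $\theta^*\to0$. Indeed, pass to a weak limit, and let $\theta\to0$ so slowly that the mass of $[0,\theta]$ tends to the limiting mass of $\{0\}$. Any larger null sequence is also a cutoff.

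Choose a cutoff $\theta\ge\kappa$ for the measure with mass $w_i^2$ at each $w_i\le1$ and mass $\mathcal N(a)\sigma(a)^2/p$ at each $\sigma(a)\le1$. Its total mass is bounded, by (5). Put

$$T=\{i\ge1:w_i\le\theta\},\qquad b_i=2\,\mathcal N\{a\ni i:\sigma(a)\le\theta\}\in[0,2p].$$

Let $\bar b$ be the average of the $b_i$ over $T$, with weights $w_i^2$. Define

$$P=f-\sum_{i\in T}(b_i-\bar b)L_if .$$

Given $(g,\mathcal N')$, choose a cutoff $\theta'\ge\theta$ for the corresponding measure of $\mathcal N'$. Define $b'_i$ using $\mathcal N'$ and $\theta'$, and let $\bar b'$ be their weighted average over $T$.

*Only short sets matter.* Apply Lemma 6 with $H=\emptyset$, letting $M\to\infty$ so slowly that $M^{17}<1/\theta'$. By (8), $\sqrt{\theta'}<s'\le s\to0$.

For $\mu\in\{\mathcal N,\mathcal N'\}$, call $a$ *short* if $\sigma(a)$ is at most the cutoff of $\mu$. Call it *long* if $\sigma(a)>s^{1/4}$, and *medium* otherwise. The bound $EZ_a^8\le C\sigma(a)^8$, the choice of cutoffs, and (5) give

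$$\sum_{\rm short}\mu(a)\Pr[2|Z_a|>s']\le C\theta'^2p,\qquad\sum_{\rm medium}\mu(a)\sigma(a)^2=o(p),\qquad\sum_{\rm long}\mu(a)\le Cp/\sqrt s .$$

Hence $v(s')/N(s')\le s'^2v(s')=o(p)$, and so $\|\Lambda^{>s}\|_1=o(p)$. The terms $\partial_a^{>s}$ of the short sets contribute $o(p)$ in $L_1$. So do the terms $\partial_a^{\le s}$ of the long sets, because $Q(s)\le3s$.

For a medium set $a$, and $A$ as in Lemma 7, let $Y$ be the sum of $w_i^2$ over the $i>k$ outside $A\cup a$. Its mean is at least $(1-\sqrt\rho)(1-o(1))$, and its variance is at most $\kappa^2$. Lemma 1 gives $|(\partial_a)_{A\cup a}|\le6\max(2|Z_a|,\kappa)/\sqrt Y$. Using this when $Y\ge EY/2$, and Chebyshev's inequality otherwise, we get $t(a)\le C_\rho(\sigma(a)^2+\kappa^2)\le C_\rho\sigma(a)^2$. By Lemma 7, the terms $\partial_a^{\le s}$ of the medium sets sum to a function $\approx0$.

Combining these estimates with (6),

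$$f-g\approx\sum_{\rm short}\mathcal N(a)\partial_a-\sum_{\rm short}\mathcal N'(a)\partial_a. \tag{10}$$

*Linearization.* Fix $0<\epsilon<1$. Let $\zeta$ be smooth, odd, and nondecreasing, with $\zeta(u)=\mathrm{sign}(u)$ for $|u|\ge\epsilon$ and $\zeta'(0)=1/\epsilon$. By (8), $\phi=\zeta(W)$ satisfies $\|f-\phi\|_2^2\le3\epsilon$ once $\kappa\le\epsilon$. By (2), replacing $f$ by $\phi$ under a Fourier multiplier of size $O(p|S|)$ costs at most $C_\rho p\sqrt\epsilon$. So it suffices to prove the estimates (11) and (12) below for the multipliers applied to $\phi$, and then let $\epsilon\to0$.

The first sum in (10) is obtained from $f$ by the multiplier $2\mathcal N\{a\text{ short}:|a\cap S|\text{ odd}\}$. Its difference $\eta(S)$ from $\sum_{i\in S}b_i$ satisfies

$$|\eta(S)|\le2p|S|,\qquad|\eta(S)|\le2\sum_{\rm short}\mathcal N(a)\,|a\cap S|\,(|a\cap S|-1).$$

For $i\ne j$ we have $\sum_{S\ni i,j}\hat\phi(S)^2=\|D_iD_j\phi\|_2^2\le\|\zeta''\|_\infty^2w_i^2w_j^2$. Multiplying the two bounds on $\eta$ therefore gives

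$$\sum_S\rho^{|S|}\eta(S)^2\hat\phi(S)^2=O\Big(p\sum_{\rm short}\mathcal N(a)\sigma(a)^4\Big)=o(p^2).$$

So the first sum in (10) is $\approx\sum_ib_iL_if$. Likewise the second is $\approx\sum_ib'_iL_if$.

Let $c_i=O(p)$ be supported on coordinates with $w_i\le\theta'$. Taylor's theorem gives, uniformly on the cube,

$$\sum_ic_iL_i\phi=\zeta'(W)\sum_ic_iw_ix_i-\zeta''(W)\sum_ic_iw_i^2+o(p).$$

The coordinates with $\theta<w_i\le\theta'$ have $\sum w_i^2=o(1)$, so this expansion shows that they may be dropped. Thus

$$f-g\approx\sum_{i\in T}(b_i-b'_i)L_if. \tag{11}$$

*The rotation.* Let $c_i$ be either $b_i-\bar b$ or $b'_i-\bar b'$ on $T$. Put $\sigma_T^2=\sum_{i\in T}w_i^2\in[1,C]$. Then $\sum_Tc_iw_i^2=0$. Also $\sum_Tc_i^2w_i^2\le p^2\sigma_T^2$, since a variable with values in $[0,2p]$ has variance at most $p^2$.

By the central limit theorem, $\sum_Tw_ix_i$ and $p^{-1}\sum_Tc_iw_ix_i$ are asymptotically independent and normal. Condition on the coordinates outside $T$. The convergence is uniform in the resulting shift, because $\zeta'$ is bounded and Lipschitz. Since $\int\zeta'=2$, the expansion above yields

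$$\Big[\sum_{i\in T}c_iL_if\Big]_\rho\le\frac2{\sqrt{2\pi}\,\sigma_T}\cdot\sqrt{\frac2\pi}\,p\,\sigma_T+o(p)=\frac{2p}\pi+o(p). \tag{12}$$

*The averages agree.* Write $L_T=\sum_{i\in T}L_i$. By (11), (12), and $\|f-g\|_1\le Cp$,

$$|\bar b-\bar b'|\,[L_Tf]_\rho\le(C+o(1))p,$$

with $C$ independent of $\rho$. We claim that $[L_Tf]_\rho$ can be made arbitrarily large.

Where $D_if\ne0$, we have $|W|\le2w_i$. There $D_i\phi=(1+o(1))w_i/\epsilon$ for $i\in T$. By (9),

$$E[fL_T\phi]=\sum_{i\in T}E[D_if\,D_i\phi]=\Omega(1/\epsilon).$$

The Taylor expansion bounds $\|L_T\phi\|_2$ in terms of $\epsilon$. Since $|\phi|\le1$, Peres's bound gives

$$[L_Tf]_\rho\ge E\big[(E_Af_A)\,L_T\phi\big]\ge\Omega(1/\epsilon)-C(1-\rho)^{1/4}\|L_T\phi\|_2 .$$

Taking $\epsilon$ small and then $\rho$ close to 1 proves the claim. Hence $\bar b-\bar b'=o(p)$.

Now (11) gives

$$P-g\approx-\sum_{i\in T}(b'_i-\bar b')L_if .$$

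The first bound in (7) follows from (12). The second follows from (1), because this multiplier has magnitude at most $2p|S|$ and $\max_{d\in\mathbb N}d(1-\rho)^{d/2}=\sqrt{1-\rho}$ for $\rho\ge3/4$.

This proves the upper bound. With failure probability $\delta=p^2$, it also bounds the expected error. Theorem 1 gives $\mathrm{opt}(p)\ge e(p)\ge p/\pi$, which completes the proof. □

## 7 Further Work

Theorem 5 uses exhaustive search, and its proof gives no rate for the $o(1)$ term. Can the constant $1/\pi$ be attained in polynomial time, or even in time polynomial in both $n$ and $1/p$?

At a fixed rate $p$, we have determined the optimal error only for regular functions. It is open whether large weights can make $\mathrm{opt}(p)$ strictly greater than $e(p)$. A related question is whether the logarithmic factor in Theorem 3 can be removed.

Finally, the example distributions in Theorem 1 are close to within any prescribed inverse polynomial, but we have not made them equal. What is the optimal error when the number of examples is unlimited?

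## References

1. Jackson, J.C.: Uniform-distribution learnability of noisy linear threshold functions with restricted focus of attention. In: COLT 2006, LNAI 4005, 304–318
2. Shackelford, G., Volper, D.: Learning k-DNF with noise in the attributes. In: COLT 1988, 97–103
3. Peres, Y.: Noise stability of weighted majority. arXiv:math/0412377 (2004)
4. Kalai, A.T., Klivans, A.R., Mansour, Y., Servedio, R.A.: Agnostically learning halfspaces. In: FOCS 2005, 11–20
5. Diakonikolas, I., Iakovidis, G., Ma, M.: Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815 (2026)
6. Chandrasekaran, G., Klivans, A.R., Stavropoulos, K., Vasilyan, A.: A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244 (2025)
7. Goldman, S.A., Sloan, R.H.: Can PAC learning algorithms tolerate random attribute noise? Algorithmica **14** (1995)
8. Bshouty, N.H., Jackson, J.C., Tamon, C.: Uniform-distribution attribute noise learnability. Inf. Comput. **187** (2003) 277–290
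9. Matulef, K., O'Donnell, R., Rubinfeld, R., Servedio, R.A.: Testing halfspaces. SIAM J. Comput. **39** (2010)
10. O'Donnell, R., Servedio, R.A.: The Chow parameters problem. SIAM J. Comput. **40** (2011)
11. Diaconis, P., Graham, R.L.: Spearman's footrule as a measure of disarray. J. Roy. Statist. Soc. B **39** (1977)
12. van Dalen, B.: Stability results for uniquely determined sets from two directions in discrete tomography. arXiv:0804.0316 (2008)
13. Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. **20** (1992)
14. Gavinsky, D., Lovett, S., Saks, M., Srinivasan, S.: A tail bound for read-k families of functions. Random Struct. Algorithms **47** (2015)
15. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81)
16. Gotsman, C., Linial, N.: Spectral properties of threshold functions. Combinatorica **14** (1994) 35–50
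17. Ben-David, S., Dichterman, E.: Learning with restricted focus of attention. In: COLT 1993, 287–296
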